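# Optimal Generalization Bounds for Causal Regression: The Linear Price of Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

Csillag, Struchiner and Goedert (2024) bound the loss of a causal regression model by an observable loss plus a penalty of order $\sqrt\Delta$, where $\Delta$ is a $\chi^2$ measure of the distance from a randomized trial. We show that for treatment effects the penalty can be made linear in $\Delta$. For any predictor whose squared loss is at most $M$, the complete loss exceeds the observable pseudo-outcome loss by at most $M\Delta$, and the constant is optimal. For unweighted T-learners in a balanced study, our observable term is exactly the earlier one. We find the optimal penalty for every loss $|x|^q$ up to a factor of 7, and show that a bounded smooth loss has a linear penalty if and only if it is exp-concave. We also characterize the exact worst-case loss for each observed distribution, for both outcome regression and treatment effects. All results allow hidden confounding and violations of positivity.

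## 1. Introduction

Causal machine learning uses covariates $X$ to predict the outcomes $Y^1$ and $Y^0$ that an individual would have with and without a treatment. The data reveal only the treatment $T$ and the outcome $Y=Y^T$. A model is therefore evaluated on a selected part of the population, and the selection may depend on unobserved variables $U$.

Two tasks are of particular interest: (i) outcome regression, where the target is $Y^a$, and (ii) individual treatment effect estimation, where it is $Y^1-Y^0$. Csillag et al. (2024) give guarantees for both without ignorability or positivity. Their main theorem states that, for all $\lambda>0$,

$$\mathbb E[\mathrm{Loss}]\le \mathbb E[\mathrm{Loss}\mid T=a]+\lambda\Delta+\sigma^2/4\lambda. \tag{1}$$

Here $\sigma^2$ is the variance of the loss, and $\Delta$ measures the squared deviation of the true propensities from those of a randomized trial. The best $\lambda$ gives the penalty $\sigma\sqrt\Delta$. For treatment effects, they apply (1) to each arm and add the results.

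Is the square root necessary? And what is the best bound that the same information allows?

The arms cannot be confounded separately, since a unit that is underrepresented among the treated is overrepresented among the controls. Using this fact, we remove the square root.

**Theorem 1.1 (Informal).** *For any predictor of the treatment effect whose squared loss is at most $M$,*

$$\underbrace{\mathbb E[\mathrm{Loss}]}_{\text{unobservable}}\le \underbrace{\mathbb E[\text{Pseudo-outcome loss}]}_{\text{observable}}+M\Delta ,$$

*where $\Delta$ is summed over the two arms. Even for unbounded losses, the observable term alone bounds the loss accumulated outside the worst fraction $\Delta$ of the population.*

The second question has an exact answer.

**Theorem 1.2 (Informal).** *Given the observed distribution and bounds on $\Delta$ and $\sigma^2$, the largest possible complete loss equals the value of an explicit variational problem over observable expectations. For outcome regression, (1) is a relaxation of one feasible point, and its penalty can be too large by an arbitrary factor.*

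Our contributions are the following:

- A bound on the treatment effect loss with a linear penalty, valid for every learner and all positive weights, together with a PAC version (Theorem 2.7, Corollary 2.9).
- Matching lower bounds. For $|x|^q$ with $1<q\le2$, the optimal penalty has order $\min\{\Delta/(q-1),\sqrt\Delta\}$. For balanced T-learners we find it exactly (Theorem 2.8, Proposition 2.10).
- A characterization of the bounded smooth losses with a linear penalty (Theorem 2.12).
- The exact form of (1) and of its treatment effect analogues (Theorems 2.4 and 2.6).

**Related work.** The closest work is Csillag et al. (2024), whose setting and divergence we keep. Johansson et al. (2022) give earlier bounds under ignorability, also by adding the losses of the two arms.

The pseudo-outcome is that of Robins et al. (1994) and Kennedy (2023). Alaa et al. (2023) show that, under ignorability and with known propensities, its error dominates the true error in convex order. This is the case $\Delta=0$ of Theorem 2.7. Second-order nuisance errors are familiar from orthogonal learning (Foster and Syrgkanis, 2023), which bounds the excess risk of a fitted model. Our bound concerns the unidentified loss itself, for every predictor. The role of exp-concavity parallels its role in fast rates (van Erven et al., 2015).

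Bounds under other sensitivity models are given by Dorn and Guo (2023), Jin et al. (2022), Zhang and Zhao (2022) and Masten et al. (2025). Chernozhukov et al. (2021) give Cauchy–Schwarz bias bounds that adjust for covariates. Jung and Kang (2026) bound divergences by functions of the observed propensity. Theorem 2.4 uses a standard duality argument. It carries the dual bounds of Ji et al. (2023) from ignorable designs to the present model, and its primal problem is a semi-coupling problem in the sense of Chizat et al. (2018).

## 2. Optimal Bounds for Causal Regression

Let $X$ take values in a standard Borel space $\mathcal X$, and let $Y^a$ take values in a closed set $\mathcal Y_a\subseteq\mathbb R$. Let $U$ satisfy $(Y^0,Y^1)\perp\!\!\!\perp T\mid X,U$. This is no restriction, as $U=T$ qualifies. For weights $w^a(X)\ge0$, write

$$p_a=\mathbb P[T=a]\in(0,1),\qquad e_a=\mathbb P[T=a\mid X,U],\qquad \omega_a=w^a(X)/p_a,$$

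$$\Delta_a=\mathbb E[(\omega_ae_a-1)^2],\qquad \Delta=\Delta_0+\Delta_1 .$$

Thus $\Delta_a$ is the quantity $\Delta_{T=a}$ of Csillag et al. We call a study *balanced* if $p_0=p_1=1/2$ and $w^0=w^1\equiv1$. For bounded or nonnegative functions $s_0,s_1$, conditioning on $(X,U,Y^0,Y^1)$ gives

$$\mathbb E[s_T(X,Y)]=\mathbb E[e_0s_0(X,Y^0)+e_1s_1(X,Y^1)]. \tag{2}$$

Our first tool changes measure in both arms at once. All proofs are in Appendix A.

**Definition 2.1.** For $q\ge1$, a function $\psi\ge0$ is *$q$-curved* if $\psi^{1/q}$ is convex. Put

$$k_q=\max\Big\{1,\frac1{2(q-1)}\Big\},\qquad \varepsilon_q(d)=\min\{k_qd,\ \sqrt{2d},\ 1\},$$

omitting the entry $k_qd$ when $q=1$.

The loss $|x|^q$ is $q$-curved. Squared and expectile losses are 2-curved, and quantile losses are 1-curved. Note that $\varepsilon_q(d)\le d$ when $q\ge3/2$.

**Lemma 2.2.** *Let $\omega_0,\omega_1>0$, and let $e_0,e_1\ge0$ sum to one. Put $\nu_a=\omega_{1-a}/(\omega_0+\omega_1)$ and $d=\sum_a(\omega_ae_a-1)^2$. If $\psi$ is $q$-curved on an interval containing $u_0$ and $u_1$, then*

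$$\big(1-\varepsilon_q(d)\big)\,\psi(\nu_0u_0+\nu_1u_1)\le e_0\psi(u_0)+e_1\psi(u_1).$$

Our second tool shows that pointwise inequalities of this kind lose nothing. Write $y=(y^0,y^1)$. Fix a loss $f(x,y)\ge0$, functions $g_1,\dots,g_J\ge0$ of $(x,y)$, and finite budgets $\rho_a,\gamma_j\ge0$.

**Definition 2.3.** A law of $(X,U,T,Y^0,Y^1)$ as above is *compatible* if it reproduces the law of $(X,T,Y)$ and has $\Delta_a\le\rho_a$ and $\mathbb E g_j\le\gamma_j$ for all $a,j$. A *certificate* for $f$ consists of bounded measurable $s_0,s_1$ and numbers $\lambda_a,\theta_j\ge0$ such that

$$f(x,y)\le\sum_a\Big[e_as_a(x,y^a)+\lambda_a(\omega_a(x)e_a-1)^2\Big]+\sum_j\theta_jg_j(x,y) \tag{3}$$

for all $x,y$ and all $e_1=1-e_0\in[0,1]$. Its *value* is $\mathbb E[s_T(X,Y)]+\sum_a\lambda_a\rho_a+\sum_j\theta_j\gamma_j$.

**Theorem 2.4 (Exact bound).** *Let the weights be bounded. Let $f$ and the $g_j$ be measurable in $x$, continuous in $y$, and bounded on $\mathcal X\times\{|y|\le R\}$ for every $R$. Suppose that $(1+f)/(1+\sum_jg_j)\to0$ uniformly in $x$ as $|y|\to\infty$, which is vacuous for compact outcome ranges. Then*

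$$V:=\max_{\text{compatible laws}}\mathbb Ef=\inf_{\text{certificates}}\text{value}.$$

*Both sides are $-\infty$ if no law is compatible.*

A constraint $\operatorname{Var}(L)\le\sigma^2$ holds exactly when $\mathbb E(L-c)^2\le\sigma^2$ for some $c$. Variance constraints are therefore handled by a further supremum over $c$. No valid bound using the same inputs can be smaller than the result.

For stratified data, the exact bound can be estimated at the parametric rate.

**Corollary 2.5 (PAC version of the exact bound).** *Let $|\mathcal X|=N$, let the $\mathcal Y_a$ be compact intervals, and let $J=0$. Let $\omega_a\le W$ with $W\ge1$, and let $f\in[0,M]$ be continuous and convex in each $y^a$ separately. Put $\alpha_n=C\sqrt{(N+\log(1/\delta))/n}$ for a suitable universal $C$.*

*There is a statistic $\widehat V$ of $n$ i.i.d. observations for which the following holds with probability at least $1-\delta$, simultaneously for all such $f$, weights and budgets. We have $V\le\widehat V$, and if some compatible law has $\Delta_a\le\rho_a-\gamma$ for both arms, with $\gamma>0$, then*

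$$\widehat V\le V+2M(1+2W^2/\gamma)\,\alpha_n .$$

### 2.1. Outcome regression

Fix an arm $a$, a model $h$ and a loss $L(x,y)=\ell(y,h(x))\ge0$. Suppose that $\mathbb E[w^a(X)\mid T=a]=1$, and let $R_a=\mathbb E[w^a(X)L(X,Y)\mid T=a]$ be the observed loss. In this case the optimization over $s_a$ can be solved. Define

$$H_\kappa(t)=\inf_{0<e\le1}\Big(\frac te+\kappa e\Big)=2\sqrt{\kappa t}+\big(\sqrt t-\sqrt\kappa\big)_+^2\qquad(t,\kappa\ge0).$$

**Theorem 2.6 (Exact bound on outcome regression loss).** *Suppose that $\Delta_a\le\rho<\infty$ and $\operatorname{Var}L(X,Y^a)\le\sigma^2<\infty$. Let*

$$V_a=\sup_{c\in\mathbb R}\ \inf_{\lambda,\theta,b}\Big\{\lambda(1+\rho)+\theta\sigma^2+\mathbb E\,b(X)-\mathbb E\big[\mathbf 1[T=a]\,H_{\lambda\omega_a^2}(\phi(X,Y))\big]\Big\},$$

*where $\phi=b-L+\theta(L-c)^2$, and the infimum runs over $\lambda,\theta\ge0$ and bounded measurable $b(x)$ with $\phi\ge0$ everywhere. Then*

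$$\mathbb E\,L(X,Y^a)\le V_a\le R_a+\lambda\rho+\sigma^2/4\lambda\qquad\text{for every }\lambda>0.$$

*Suppose also that $w^a$ is bounded and that $L$ is continuous in $y$ and bounded on each $\mathcal X\times\{|y|\le R\}$. If $\mathcal Y_a$ is compact, or if $L\to\infty$ uniformly in $x$ as $|y|\to\infty$, then $V_a$ is the supremum of the complete loss over all laws with the given observed distribution and these two constraints.*

The rightmost expression is Theorem 2.3 of Csillag et al. Section 3 gives an example in which its penalty has order $\sqrt\rho$ while the exact penalty has order $\rho$.

Their empirical bound on $\Delta_a$ also has an exact form. Let $D_a=\mathbb E[(\omega_a\mathbf 1[T=a]-1)^2]$. The identity

$$(\omega e-1)^2=e(\omega-1)^2+(1-e)-\omega^2e(1-e) \tag{4}$$

gives $\Delta_a\le D_a$, with equality for $U=T$. Their Theorem 2.4 has $2D_a$ plus a Brier score term, so both the factor 2 and that term can be dropped. Jung and Kang (2026) prove a conditional counterpart of this observation. Because equality is always possible, a budget below $D_a$ is a sensitivity assumption that the data cannot verify.

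### 2.2. Causal Meta-learners

Let $\tau$ be any predictor of the treatment effect, with loss $F=\psi(Y^1-Y^0-\tau(X))$. Take any outcome models $h^0,h^1$ and any positive weights. The models need not be accurate, and the weights need not be normalized. With $\nu_a(X)$ as in Lemma 2.2, define the pseudo-outcome and its observable loss by

$$\widetilde Y=h^1(X)-h^0(X)+\frac{2T-1}{\nu_T(X)}\big(Y-h^T(X)\big),\qquad \widetilde R=\mathbb E\big[\psi(\widetilde Y-\tau(X))\big].$$

Under treatment $a$, the residual $\widetilde Y-\tau(X)$ equals

$$u_a=h^1-h^0+\frac{2a-1}{\nu_a}(Y^a-h^a)-\tau,\qquad\text{and}\qquad \nu_0u_0+\nu_1u_1=Y^1-Y^0-\tau. \tag{5}$$

Confounding matters only for units whose two residuals differ. These are also the units for which Jensen's inequality has slack, and for a sufficiently curved loss this slack absorbs the whole first-order bias. This gives our main result.

**Theorem 2.7 (Upper bound on treatment effect loss).** *Let $\psi$ be $q$-curved, let $\varepsilon=\varepsilon_q(\Delta)$, and let $Q_F$ be the quantile function of $F$. Then*

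$$\int_0^{1-\varepsilon}Q_F(v)\,\mathrm dv\le\widetilde R. \tag{6}$$

*Consequently,*

$$\mathbb EF\le\widetilde R+\begin{cases}M\varepsilon&\text{if }F\le M,\\ M\varepsilon\,(1+\log(2/\varepsilon))&\text{if }\mathbb E\exp(F/M)\le2,\\ (\mathbb EF^m)^{1/m}\,\varepsilon^{1-1/m}&\text{if }\mathbb EF^m<\infty,\ m>1.\end{cases}$$

For $q>1$, any moment beyond the second thus improves on the order $\sqrt\Delta$. The coefficient one on $\widetilde R$ is essential to the statement. A linear penalty also follows from (1) and $\sigma^2\le M\,\mathbb E[\mathrm{Loss}]$, but only by inflating the observable term, and its coefficient diverges as the inflation vanishes.

**Theorem 2.8 (Optimality).** *Let $\psi(x)=|x|^q$ with $q\ge1$.*

*(a) For every $\Delta\in(0,2)$ there is a balanced study with this divergence in which $F\equiv1$ and $\mathbb EF-\widetilde R\ge\varepsilon_q(\Delta)/7$.*

*(b) There are studies with $w^a\equiv1$ and $F\le1$ in which $(\mathbb EF-\widetilde R)/\Delta$ is arbitrarily close to 1. Hence for $q\ge3/2$ the constant in the penalty $M\Delta$ is optimal.*

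The observable term is an ordinary expectation, so finite-sample bounds follow.

**Corollary 2.9 (PAC upper bound on treatment effect loss).** *Let $\psi$ be $q$-curved. Consider a class of tuples $(\tau,h^0,h^1,\omega_0,\omega_1)$ with $F\le M$ and $\psi(\widetilde Y-\tau(X))\le B$. Let $\mathfrak R_n$ be the Rademacher complexity of the corresponding functions $\psi(\widetilde Y-\tau(X))$. With probability at least $1-\delta$ over $n$ i.i.d. observations, every tuple satisfies*

$$\mathbb EF\le\frac1n\sum_{i=1}^n\psi(\widetilde Y_i-\tau(X_i))+M\varepsilon_q(\Delta)+2\mathfrak R_n+B\sqrt{\frac{\log(1/\delta)}{2n}} .$$

#### 2.2.1. T-learners and S-learners

These learners predict $\tau=h^1-h^0$. Take the squared loss and $w^a\equiv1$, and let $R_a=\mathbb E[(Y-h^a(X))^2\mid T=a]$. Then $\nu_a=p_a$ and

$$\widetilde R=R_0/p_0+R_1/p_1 .$$

In a balanced study, $\Delta_0=\Delta_1$, and the optimized Proposition 2.7 of Csillag et al. reads

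$$\mathbb EF\le2(R_0+R_1)+2(\sigma_0+\sigma_1)\sqrt{\Delta_1},$$

where $\sigma_a^2$ is the variance of the loss in arm $a$. Its observable term is exactly $\widetilde R$. When the arm losses are at most $M$, their PAC bounds use $\sigma_a\le M/2$, which gives the penalty $2M\sqrt{\Delta_1}$. Under the same hypothesis we find the best penalty.

**Proposition 2.10 (Exact penalty in a balanced study).** *If the study is balanced and $(Y^a-h^a(X))^2\le M$ for both arms, then*

$$\mathbb EF\le2(R_0+R_1)+\frac{4M\Delta_1}{1+2\sqrt{\Delta_1}} .$$

*Equality is attained for every $\Delta_1\in[0,1]$.*

When $p_1\ne1/2$, the term $\widetilde R$ can be larger or smaller than $2(R_0+R_1)$. This change is unavoidable. By Cauchy–Schwarz, the minimal coefficients for which $\mathbb EF\le c_0R_0+c_1R_1$ holds in all randomized trials are those with $1/c_0+1/c_1=1$. Only one such pair admits a linear penalty.

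**Proposition 2.11 (Uniqueness of the observable term).** *Fix $p_1$, and let $c_0,c_1>0$ satisfy $1/c_0+1/c_1=1$ and $c_1\ne1/p_1$. There are a constant $c>0$ and studies with arbitrarily small $\Delta>0$ and all losses in $[0,1]$ such that $\mathbb EF\ge c_0R_0+c_1R_1+c\sqrt\Delta$.*

#### 2.2.2. X-learners

An X-learner predicts $\tau=\pi\tau^1+(1-\pi)\tau^0$ for a mixing function $\pi(X)$, and Theorem 2.7 applies to it directly. To compare with earlier work, put

$$\bar h^1=(1-\pi)h^1+\pi(h^0+\tau^1),\qquad \bar h^0=\pi h^0+(1-\pi)(h^1-\tau^0).$$

Then $\tau=\bar h^1-\bar h^0$, and

$$Y^1-\bar h^1=(1-\pi)(Y^1-h^1)+\pi(Y^1-h^0-\tau^1),$$
$$Y^0-\bar h^0=\pi(Y^0-h^0)-(1-\pi)(h^1-Y^0-\tau^0).$$

Apply $(s+t)^2\le2s^2+2t^2$ to both lines. For the squared loss in a balanced study, our observable term built from $\bar h^0,\bar h^1$ is then at most the four-term observable part of Proposition 2.9 of Csillag et al. The penalty is again linear.

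### 2.3. Beyond the Mean Squared Loss

For the absolute loss, Theorem 2.8 shows that the square root is necessary. The example has nonnegative residuals, so it also covers quantile losses. Among smooth losses, the dividing line is exp-concavity.

**Theorem 2.12 (Losses with a linear penalty).** *Let $\psi:I\to[0,M]$ on an open interval $I$, and consider studies in which $u_0,u_1\in I$.*

*(a) If $\exp(-\eta\psi)$ is concave for some $\eta>0$, then $\mathbb EF\le\widetilde R+\big(M+\tfrac1{2\eta}\big)\Delta$.*

*(b) Suppose that $\psi\in C^2(I)$ and that, for some $C>0$, $\mathbb EF\le\widetilde R+C\Delta$ in all such balanced studies. Then $\exp(-\psi/4C)$ is concave.*

## 3. Examples and Applications

The comparisons in this section are exact calculations.

**Treatment effects.** Consider a balanced study whose hidden propensities take two equally likely values. For a T-learner with squared arm losses at most $M$, the two bounds share their observable term and have the following penalties.

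| Hidden propensities | $\Delta_1$ | Csillag et al., with $\sigma_a\le M/2$ | Proposition 2.10 | Ratio |
|---|---|---|---|---|
| $0.5\pm0.25$ | $0.25$ | $M$ | $M/2$ | 2 |
| $0.5\pm0.05$ | $10^{-2}$ | $M/5$ | $M/30$ | 6 |
| $0.5\pm0.005$ | $10^{-4}$ | $M/50$ | $M/2550$ | 51 |

**Outcome regression.** Let $X\in\{0,1\}$ be a fair coin, with $\mathbb P[T=a\mid X]=1/2$ and $w^a\equiv1$. Suppose that the observed 0–1 loss equals $X$, and take $\sigma^2=1/4$ and $\rho\le1/2$. Then (1) gives $\frac12+\frac12\sqrt\rho$.

Suppose a fraction $m$ of the stratum $X=0$ has loss one. These units have $e_a=0$. Since $2e_a$ has conditional mean one, Cauchy–Schwarz gives $\Delta_a\ge m/(2-2m)$. Equality holds when $e_a$ is constant on the rest of this stratum and on the other stratum. Hence the exact bound is $V_a=\frac12+\rho/(1+2\rho)$.

**Estimated propensities.** Let $\hat\nu(X)\in[\nu_{\min},1-\nu_{\min}]$ be a propensity model, and take $\omega_1=1/\hat\nu$ and $\omega_0=1/(1-\hat\nu)$. Then

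$$\Delta\le2\nu_{\min}^{-2}\,\mathbb E[(\hat\nu-e_1)^2].$$

For $q>1$, the penalty in Corollary 2.9 is $O(n^{-1/2})$ as soon as $\|\hat\nu-e_1\|_2=O(n^{-1/4})$, however inaccurate the outcome models are. A square-root penalty needs an error of order $n^{-1/2}$.

## 4. Conclusion

Treating the two arms jointly lowers the price of hidden confounding for treatment effects from $\sqrt\Delta$ to $\Delta$. We have identified the losses and observable terms for which this happens, and characterized the exact worst-case loss for each observed distribution.

Two limitations remain. First, $D_0+D_1\ge1$, so Theorem 2.7 is informative only under an assumed budget on $\Delta$. Second, our rate for estimating the exact bound covers only finitely many strata, although Corollary 2.9 allows arbitrary covariates.

## Impact Statement

The bounds depend on a confounding budget that observational data cannot confirm. Applications should report them over a range of budgets.

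## A. Theoretical Results

### A.1. Change of Measure

Integrating $\tanh(kx)\le k\tanh x$ over $x\ge0$ and using symmetry gives

$$\log\cosh(kx)\le k^2\log\cosh x\qquad(k\ge1,\ x\in\mathbb R). \tag{7}$$

**Proof of Lemma 2.2.** Put $z_a=e_a/\nu_a$, and let $Z$ take the value $z_a$ with probability $\nu_a$. Then $\mathbb EZ=1$. Let $t=\min_az_a/\max_az_a$. The vector $(\omega_0e_0,\omega_1e_1)$ is proportional to $(z_0,z_1)$. So $d$ is at least the squared distance from $(1,1)$ to the line spanned by $(1,t)$:

$$d\ge d_0:=\frac{(1-t)^2}{1+t^2}.$$

If $t=0$, then $d\ge1$ and $\varepsilon_q(d)=1$, and there is nothing to prove. Assume $t>0$, and write $\bar u=\sum_a\nu_au_a$ and $S=\sum_ae_a\psi(u_a)$.

*The square-root bound.* Since $\max_az_a\ge1$, both $z_a$ are at least $t$. The function $\psi$ is convex, being the $q$-th power of a nonnegative convex function. Hence $S\ge t\,\psi(\bar u)\ge(1-\sqrt{2d})\,\psi(\bar u)$.

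*The linear bound.* Let $q>1$, $\beta=1/(q-1)$ and $k=k_q$, so that $\beta\le2k$. Convexity of $\psi^{1/q}$ and Hölder's inequality give

$$\psi(\bar u)\le\Big(\sum_a\nu_a\,z_a^{-1/q}\,\big(z_a\psi(u_a)\big)^{1/q}\Big)^q\le(\mathbb EZ^{-\beta})^{1/\beta}\,S\le(\mathbb EZ^{-2k})^{1/2k}\,S .$$

By Jensen's inequality, $\mathbb EZ^{2k}\ge1$. The two-point case of Kantorovich's inequality now reads

$$\mathbb EZ^{-2k}\le\mathbb EZ^{2k}\,\mathbb EZ^{-2k}=1+\nu_0\nu_1(t^k-t^{-k})^2\le\cosh^2(k\log t).$$

By (7), $\psi(\bar u)\le\cosh(\log t)^k\,S$. Since $1/\cosh(\log t)=1-d_0$, Bernoulli's inequality yields

$$S\ge(1-d_0)^k\,\psi(\bar u)\ge(1-kd)\,\psi(\bar u).$$

Together with $S\ge0$, the two bounds prove the lemma. ∎

**Proof of Theorem 2.4.** Taking expectations in (3) and using (2) shows that $\mathbb Ef$, under any compatible law, is at most the value of any certificate. It remains to construct a law that attains the infimum.

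*Step 1: a linear functional.* Let $K=\mathcal Y_0\times\mathcal Y_1\times[0,1]$, with last coordinate $e_1$, and let $G=1+\sum_jg_j$. Let $\mathcal C$ be the space of functions $\varphi$ on $\mathcal X\times K$ that are measurable in $x$, continuous on $K$, and bounded in absolute value by a multiple of $G$. The hypotheses give $f\in\mathcal C$.

Let $\Phi(\varphi)$ be the infimum of the values of certificates for $\varphi$. Then $\Phi<\infty$, and $\Phi$ is subadditive and positively homogeneous. If $\Phi(f)=-\infty$, no law is compatible and we are done. Otherwise $\Phi(f)\le\Phi(\varphi)+\Phi(f-\varphi)$ shows that $\Phi$ is finite everywhere. The Hahn–Banach theorem then gives a linear $\Lambda\le\Phi$ with $\Lambda f=\Phi(f)$.

If $\varphi\le0$, then $\Phi(\varphi)\le0$, so $\Lambda$ is positive. For bounded $s_a$ that are continuous in $y^a$, the obvious certificates give

$$\Lambda(e_0s_0+e_1s_1)=\mathbb E[s_T(X,Y)],\qquad\Lambda\big((\omega_ae_a-1)^2\big)\le\rho_a,\qquad\Lambda g_j\le\gamma_j. \tag{8}$$

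The equality follows by applying $\Lambda\le\Phi$ with both signs. Taking $s_0=s_1=\sup_K|\varphi(x,\cdot)|$ shows that $|\Lambda\varphi|\le\mathbb E\sup_K|\varphi(X,\cdot)|$ for bounded $\varphi\in\mathcal C$.

*Step 2: a measure.* By the last inequality, the restriction of $\Lambda$ to bounded $\varphi$ with $\varphi(x,\cdot)\in C_0(K)$ extends continuously to $L^1(P_X;C_0(K))$. Every continuous linear functional on this space is integration against an essentially bounded, weak-\* measurable family $(\mu_x)$ of finite signed measures on $K$ (see Ball, 1989). Testing against a countable dense set of nonnegative functions shows that $\mu_x\ge0$ almost everywhere. Let $\mu=P_X(\mathrm dx)\,\mu_x$.

Choose continuous, compactly supported cutoffs $0\le\chi_R(y)\uparrow1$ with $\chi_R=1$ on $\{|y|\le R\}$. For $0\le\varphi\in\mathcal C$, monotone convergence gives

$$\int\varphi\,\mathrm d\mu=\lim_{R\to\infty}\Lambda(\varphi\chi_R)\le\Lambda\varphi .$$

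If $\varphi$ is also at most a multiple of $1+f$, then $\varphi(1-\chi_R)\le o(1)\,G$, so equality holds. By linearity, $\int\varphi\,\mathrm d\mu=\Lambda\varphi$ for $\varphi=f$ and for all bounded $\varphi\in\mathcal C$. Thus $\mu$ is a probability measure, it satisfies (8) in place of $\Lambda$, and $\int f\,\mathrm d\mu=\Phi(f)$.

*Step 3: a causal model.* Draw $(X,Y^0,Y^1,e_1)$ from $\mu$, set $U=(Y^0,Y^1,e_1)$, and draw $T\sim\mathrm{Bernoulli}(e_1)$. The equality in (8) shows that this law reproduces the observed one. The inequalities show that it respects the budgets. ∎

### A.2. Bounds in Expectation

**Proof of Theorem 2.6.** Write $e=e_a$ and $\omega=\omega_a$. Normalization gives $\mathbb E[\omega\mathbf 1[T=a]]=1$ and $\mathbb E[\omega^2e^2]=1+\Delta_a$.

*Validity.* By definition, $eH_\kappa(t)\le t+\kappa e^2$ for all $e\in[0,1]$. Take $c=\mathbb EL(X,Y^a)$. Then (2) gives

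$$\mathbb E\big[\mathbf 1[T=a]H_{\lambda\omega^2}(\phi)\big]\le\mathbb Eb-\mathbb EL(X,Y^a)+\theta\sigma^2+\lambda(1+\rho).$$

Rearranging shows that $\mathbb EL(X,Y^a)\le V_a$.

*Comparison with (1).* For any $c$ and $\lambda>0$, choose $\theta=1/4\lambda$ and $b=\lambda+c$. Then $\phi=(2\lambda+c-L)^2/4\lambda$, and

$$H_{\lambda\omega^2}(\phi)\ge2\omega\sqrt{\lambda\phi}\ge\omega(2\lambda+c-L).$$

The expression in braces is therefore at most $R_a+\lambda\rho+\sigma^2/4\lambda$.

*Exactness.* Fix $c$, and apply Theorem 2.4 with $f=L$, $g_1=(L-c)^2$ and $\gamma_1=\sigma^2$. Collapse $\mathcal Y_{1-a}$ to a point. Make the other divergence constraint trivial by taking $\omega_{1-a}=0$ and $\rho_{1-a}=1$, and absorb its multiplier into $s_0$ and $s_1$.

Given a certificate, put $b=s_{1-a}+\lambda$, which depends only on $x$. Condition (3) becomes

$$0\le\phi+e\,(s_a-s_{1-a}-2\lambda\omega)+\lambda\omega^2e^2\qquad\text{for all }e\in[0,1].$$

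Taking $e=0$ gives $\phi\ge0$. Dividing by $e>0$ and optimizing gives $s_a\ge s_{1-a}+2\lambda\omega-H_{\lambda\omega^2}(\phi)$. So the value of the certificate is at least the expression in braces.

By Theorem 2.4, the inner infimum is thus at most the largest complete loss among laws with $\Delta_a\le\rho$ and $\mathbb E(L-c)^2\le\sigma^2$. All these laws have $\operatorname{Var}L\le\sigma^2$. To restore $Y^{1-a}$, draw it from the observed law of $Y$ given $(X,T=1-a)$, independently of the other variables given $X$. Taking the supremum over $c$ and using validity finishes the proof. ∎

**Proof of Theorem 2.7.** Let $\xi=\varepsilon_q\big(\sum_a(\omega_ae_a-1)^2\big)\in[0,1]$. Since $\varepsilon_q$ is concave, $\mathbb E\xi\le\varepsilon$. Lemma 2.2, (5) and (2) give

$$\mathbb E[(1-\xi)F]\le\mathbb E[e_0\psi(u_0)+e_1\psi(u_1)]=\widetilde R. \tag{9}$$

If $\varepsilon\in\{0,1\}$, then (6) is immediate. Otherwise let $c=Q_F(1-\varepsilon)$. Since $(1-\xi)F\ge\min\{F,c\}-c\xi$,

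$$\widetilde R\ge\mathbb E\min\{F,c\}-c\varepsilon=\int_0^{1-\varepsilon}Q_F(v)\,\mathrm dv .$$

It remains to bound $\int_{1-\varepsilon}^1Q_F$. In the first case $Q_F\le M$. In the second, Markov's inequality gives $Q_F(1-v)\le M\log(2/v)$, which we integrate over $(0,\varepsilon)$. The third case is Hölder's inequality. ∎

In all constructions below there are no covariates, $w^a\equiv1$, and $h^0=h^1=\tau=0$. The outcomes and propensities are functions of a binary $U$, and $T\sim\mathrm{Bernoulli}(e_1)$. In a balanced study we can prescribe $u_0,u_1$ freely by setting $Y^1=u_1/2$ and $Y^0=-u_0/2$.

**Proof of Theorem 2.8.** (a) Let $\zeta=\sqrt{\Delta/2}$, and let $e_1=(1\pm\zeta)/2$ with equal probabilities. This study is balanced and has divergence $\Delta$.

For $q=1$, put $u_a=2$ in the arm with the smaller propensity and $u_a=0$ in the other. Then $F=1$ and $1-\widetilde R=\zeta\ge\varepsilon_1(\Delta)/2$.

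For $q>1$, put

$$\beta=\frac1{q-1},\qquad m=\frac{(1-\zeta)^{-\beta}+(1+\zeta)^{-\beta}}2,\qquad u_a=\frac{(2e_a)^{-\beta}}m .$$

Then $(u_0+u_1)/2=1$, so $F=1$. Since $1-\beta q=-\beta$, we have $\widetilde R=m^{1-q}=m^{-1/\beta}$. The AM–GM inequality gives $\widetilde R\le\sqrt{1-\zeta^2}\le1-\Delta/4$, which settles $q\ge3/2$.

For $1<q<3/2$ we have $\beta\zeta^2=k_q\Delta$ and $m\ge\cosh(\beta\zeta)$. Also $\log\cosh x\ge0.4\min\{x^2,x\}$ for $x\ge0$. This follows from $\log\cosh1>0.4$, using (7) for $x\le1$ and convexity for $x\ge1$. Hence $\widetilde R\le\exp(-v)$ with $v=0.4\min\{\beta\zeta^2,\zeta\}\le0.4$, and

$$1-\widetilde R\ge0.8\,v\ge0.16\min\{k_q\Delta,\sqrt{2\Delta}\}\ge\varepsilon_q(\Delta)/7.$$

(b) Fix small $m,p>0$. With probability $m$, let $e_1=0$, $Y^1=1$ and $Y^0=0$. Otherwise let $e_1=p/(1-m)$ and $Y^1=Y^0=0$. Then $p_1=p$, $\widetilde R=0$, $\mathbb EF=m$, and

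$$\Delta=\frac m{1-m}\Big(1+\frac{p^2}{(1-p)^2}\Big).$$

Let $m,p\to0$. ∎

**Proof of Proposition 2.10.** Let $A_a=Y^a-h^a(X)$ and $\zeta=2e_1-1$, so that $\mathbb E\zeta^2=\Delta_1$. By (2),

$$\mathbb EF-2(R_0+R_1)=\mathbb E\big[-(A_1+A_0)^2-2\zeta(A_1+A_0)(A_1-A_0)\big].$$

Put $v=|A_1+A_0|$. Since $v+|A_1-A_0|=2\max_a|A_a|\le2\sqrt M$, the integrand is at most

$$-(1+2|\zeta|)v^2+4|\zeta|\sqrt M\,v\le\frac{4M\zeta^2}{1+2|\zeta|}.$$

The function $x/(1+2\sqrt x)$ has the decreasing derivative $(1+\sqrt x)/(1+2\sqrt x)^2$. It is therefore concave, and Jensen's inequality gives the bound.

For equality, let $\zeta=\pm\sqrt{\Delta_1}$ with equal probabilities. Give the arm with the smaller propensity the residual $\sqrt M$, and the other arm the residual $-\sqrt M/(1+2|\zeta|)$. Every inequality above is then an equality. ∎

**Proof of Proposition 2.11.** Let $U\in\{0,1\}$ be a fair coin. Set $Y^1=U/c_1$, $Y^0=-U/c_0$ and $e_1=p_1+\zeta(2U-1)$ for small $|\zeta|$. Then $F=U$, $\Delta=\zeta^2(p_0^{-2}+p_1^{-2})$, and

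$$\mathbb EF-c_0R_0-c_1R_1=\frac\zeta2\Big(\frac1{p_0c_0}-\frac1{p_1c_1}\Big).$$

Given $1/c_0+1/c_1=1$, the bracket vanishes only when $c_a=1/p_a$. Choose $\zeta$ with the sign of the bracket. ∎

**Proof of Theorem 2.12.** (a) Let $v(t)=\frac12-\log t$ on $(0,1]$. The function $\sqrt v$ is decreasing, and it is convex because $(\sqrt v)''=(2v-1)/(4t^2v^{3/2})\ge0$. Composing it with the concave function $\exp(-\eta\psi)$ shows that $\psi+1/2\eta$ is 2-curved on $I$. Applying (9) to this loss gives

$$\mathbb EF\le\widetilde R+\mathbb E\big[\xi\,(F+1/2\eta)\big]\le\widetilde R+(M+1/2\eta)\Delta .$$

(b) Fix $x\in I$. For small $b>0$, put $\zeta=b\psi'(x)/4C$. Let a fair coin select an arm, which receives propensity $(1-\zeta)/2$ and $u_a=x+b$. The other arm receives $u_a=x-b$. The study is balanced, $F=\psi(x)$, and $\Delta=2\zeta^2$. By Taylor's theorem,

$$\zeta b\,\psi'(x)-\tfrac12b^2\psi''(x)+o(b^2)=\mathbb EF-\widetilde R\le2C\zeta^2 .$$

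Dividing by $b^2$ and letting $b\to0$ gives $\psi'(x)^2\le4C\psi''(x)$. This is equivalent to concavity of $\exp(-\psi/4C)$. ∎

### A.3. Finite-sample Bounds

We use two standard results, under the usual measurability conventions. Each holds with probability at least $1-\delta$, and $\widehat{\mathbb E}$ denotes the empirical mean.

- For a class of $[0,B]$-valued functions $g$, we have $\mathbb Eg\le\widehat{\mathbb E}g+2\mathfrak R_n+B\sqrt{\log(1/\delta)/2n}$ uniformly over the class (Mohri et al., 2018, Theorem 3.3, rescaled).
- For a class of sets of VC dimension $v$, empirical and true probabilities differ uniformly by at most a universal constant times $\sqrt{(v+\log(1/\delta))/n}$ (Devroye and Lugosi, 2001, Chapters 2–4).

**Proof of Corollary 2.9.** Apply the first result to $\psi(\widetilde Y-\tau(X))$. Then apply Theorem 2.7, which holds deterministically for every tuple. ∎

**Proof of Corollary 2.5.** Let $|\lambda|=\lambda_0+\lambda_1$. Call a certificate *regular* if each $s_a(x,\cdot)$ is convex with values in $[-W^2|\lambda|,\,M+W^2|\lambda|]$. Define

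$$\widehat V=\inf_{\text{regular certificates}}\Big\{\widehat{\mathbb E}[s_T]+\sum_a\lambda_a\rho_a+(M+2W^2|\lambda|)\,\alpha_n\Big\}.$$

*Regular certificates suffice.* Put $\kappa=\sum_a\lambda_a\omega_a^2$ and $m_a=\lambda_a(\omega_a-1)^2+\lambda_{1-a}$. Both lie in $[0,W^2|\lambda|]$. With $\bar s_a=s_a+m_a$, identity (4) turns (3) into

$$e_0\bar s_0+e_1\bar s_1\ge f+\kappa e_0e_1. \tag{10}$$

In particular $\bar s_a\ge f$. Truncating both $\bar s_a$ at $M+\kappa$ preserves (10), because a truncated entry exceeds $f$ by at least $\kappa$ and the other entry is still at least $f$.

Next replace $\bar s_1$ by

$$\sup_{y^0,\ 0<e_1\le1}\ \frac{f+\kappa e_0e_1-e_0\bar s_0}{e_1}.$$

This function is convex in $y^1$, nonnegative and no larger than before, and (10) still holds. Do the same for $\bar s_0$. The resulting certificate is regular, has the same $\lambda$, and has no larger value.

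*Uniform deviation.* The sublevel sets of a regular $s_T$ consist of one interval in each of the $2N$ cells $(x,a)$. Such sets have VC dimension at most $4N$. Apply the second result and integrate over levels. With probability at least $1-\delta$, every regular certificate then satisfies

$$\big|\widehat{\mathbb E}[s_T]-\mathbb E[s_T]\big|\le(M+2W^2|\lambda|)\,\alpha_n .$$

This event does not depend on $f$, the weights or the budgets, and on it $\widehat V\ge V$.

*The upper bound.* By Theorem 2.4, for each $\iota>0$ some regular certificate has value at most $V+\iota$. Integrating (3) under the law with slack $\gamma$ gives $0\le V+\iota-\gamma|\lambda|$, so $|\lambda|\le(M+\iota)/\gamma$. Therefore

$$\widehat V\le V+\iota+2\Big(M+\frac{2W^2(M+\iota)}\gamma\Big)\alpha_n .$$

Letting $\iota\to0$ completes the proof. ∎
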